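# Stochastic Nash Equilibria in Congested Electricity Markets: Exact Noise Thresholds for Existence, Uniqueness and Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generators that commit quantities before demand is known and are paid the nodal prices of a lossless DC network with affine net demand. This is a stochastic equilibrium program with equilibrium constraints, and its scenario objectives are nonconvex. We determine exactly when demand uncertainty makes it well behaved on every network. Suppose that each firm has one node, capacity $\bar q$, and a quadratic cost of curvature $\kappa$ in units of the local demand slope. Suppose that the shocks at these nodes are i.i.d. with finite variance, score $S$ and finite Fisher information $I$. Put

$$\kappa_E=\mathbb E(\bar qS-2)_+,\qquad \kappa_U=\tfrac12\Big(\sqrt{1+\bar q^2I}-1\Big).$$

If $\kappa\ge\kappa_U$, every network has a unique pure Nash equilibrium, which can be approximated from samples in polynomial time. If $\kappa_E\le\kappa<\kappa_U$, an equilibrium always exists, but it need not be unique and finding an approximate one is PPAD-hard. If $\kappa<\kappa_E$, existence can fail and is NP-hard to decide. The existence and uniqueness guarantees extend to unequal firms with several nodes, forward contracts and correlated shocks.

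**Key words.** Stochastic Nash equilibrium, equilibrium constraints, Fisher information, PPAD, Nash-C-stationary point.

## 1 Introduction

Let $\mathcal G$ be the node set of a connected lossless direct current (DC) network. A line from $g$ to $h$ with susceptance $\beta>0$ carries the flow $\beta(\theta_g-\theta_h)$, where $\theta$ is the vector of phase angles. The absolute value of each flow has a finite positive limit. Let $\mathcal R$ be the polytope of net import vectors allowed by these limits.

The nodes $1,\dots,n$ carry generators. They are partitioned into sets $\mathcal G_1,\dots,\mathcal G_M$ owned by $M$ firms. Firm $i$ chooses $q_i\in Q_i=\prod_{g\in\mathcal G_i}[0,\bar q_g]$, and we put $Q=\prod_iQ_i$ and $q_g=0$ at the other nodes. Demand shocks $\xi_g$ are then realized, and a system operator maximizes welfare. Equivalently, it solves

$$\varphi(z)=\min_{r\in\mathcal R}\sum_{g\in\mathcal G}\Big[a_g(z_g-r_g)+\frac{b_g}2(z_g-r_g)^2\Big],\qquad z=\xi-q, \tag{1.1}$$

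where $b_g>0$. The price at node $g$ is $p_g=a_g-b_g(q_g+r_g-\xi_g)$. Firm $i$ anticipates the dispatch and minimizes

$$\vartheta_i(q)=C_i(q_i)-\mathbb E\sum_{g\in\mathcal G_i}(q_g-\hat q_g)\,p_g, \tag{1.2}$$

where $C_i$ is its cost and $\hat q_g$ is a quantity already sold forward at a fixed price. Equilibria are always understood to be in pure strategies.

This is the model of Xu and Zhang [25, Section 6.2], which builds on [26], with two changes. We allow forward positions. We also regard demand as net of price-taking supply, so that $q_g+r_g$ has no sign constraint.

Xu and Zhang prove that sample average approximation (SAA) leads to weak Nash-C-stationary points. They leave undecided whether the points computed for the network model are Nash equilibria. The obstacle is congestion, which puts nonconvex kinks into each scenario objective. Without uncertainty, even two nodes may have no equilibrium or several [3]. Averaging over shocks smooths the kinks, so one may ask how much uncertainty is enough.

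The closest positive results that we know concern restricted networks. Downward, Zakeri and Philpott [9] characterize the line limits under which the unconstrained Cournot equilibrium survives in a deterministic radial network. Holmberg and Philpott [14] obtain supply function equilibria in symmetric radial networks when shocks are spread evenly enough. DeMiguel and Xu [8] treat several leaders in a single market. The idea that a dispersed distribution can regularize an oligopoly is older; see Caplin and Nalebuff [4] and Grandmont [11].

For general models, work has concentrated on stationary points [15, 25], on their statistical consistency [22], and on algorithms that assume monotonicity or a potential [6, 24]. Hardness is known for general deterministic games among leaders [5]. Complexity is also studied in the network Cournot literature, where the network links firms to markets [1, 12]. We know of no earlier result that locates the boundary of tractability for (1.2) in terms of the demand distribution.

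To state such a result, fix rational numbers $\kappa\ge0$ and $\bar q>0$. Fix an absolutely continuous density $f$ on $\mathbb R$ with finite variance, score $S=-f'/f$ and Fisher information $I=\mathbb ES^2<\infty$. Let $\mathcal M=\mathcal M(f,\kappa,\bar q)$ be the class of markets with the following properties:

- Each firm owns one node, with $b_g=1$, capacity $\bar q$, cost $\kappa q_g^2/2$ and $\hat q_g=0$.
- The shocks at the generator nodes are i.i.d. with density $f$, and there are no other shocks.

The network, the intercepts and the remaining slopes are arbitrary. In computational statements they are rational and form the input. Define

$$\kappa_E=\mathbb E(\bar qS-2)_+,\qquad \kappa_U=\tfrac12\Big(\sqrt{1+\bar q^2I}-1\Big). \tag{1.3}$$

One always has $\kappa_E<\kappa_U$. Our results classify every triple $(f,\kappa,\bar q)$, including the boundary cases.

**(a)** If $\kappa\ge\kappa_U$, every market in $\mathcal M$ has a unique Nash equilibrium. Given samples of the shocks, it can be approximated to accuracy $\epsilon$ in time polynomial in the input size and $1/\epsilon$ (Theorem 3.2 and Corollary 3.1).

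**(b)** If $\kappa_E\le\kappa<\kappa_U$, every market in $\mathcal M$ has a Nash equilibrium, and every stationary point is one (Theorem 3.1). Some markets have several, and finding an $\epsilon$-Nash equilibrium is PPAD-hard for a constant $\epsilon>0$ (Theorem 4.1).

**(c)** If $\kappa<\kappa_E$, then for a constant $\epsilon>0$ it is NP-hard to distinguish markets in $\mathcal M$ that have a Nash equilibrium from those that have no $\epsilon$-Nash equilibrium (Theorem 4.2).

We prove the existence and uniqueness guarantees for the general model (1.2). They require one inequality per firm, and the network does not enter these inequalities.

The two thresholds have different causes. Below $\kappa_E$, a single firm can face a nonconvex problem. Below $\kappa_U$, a large group of firms can be collectively unstable although each has a convex problem. This happens when congestion depends on a statistic that detects a common shift of their outputs efficiently, which is why Fisher information appears. Hardness thus begins exactly where uniqueness ends, as it does in Sly's theorem on the hard-core model [21].

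## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $e_g$ for a coordinate vector and $\mathbf 1$ for the vector of ones. Let $\mathcal F_n$ be the set of convex functions on $\mathbb R^n$ with 1-Lipschitz gradient. Their Hessians have eigenvalues in $[0,1]$ almost everywhere. If the eigenvalues lie in $[\tau,1-\tau]$, we say that the function has *margin* $\tau$.

### 2.1 The price map

**Assumption 2.1**

(a) *The vector $\xi=(\xi_1,\dots,\xi_n)$ has finite second moments and a density $f_n\in W^{1,1}(\mathbb R^n)$. Its score $(S_1,\dots,S_n)=-\nabla f_n(\xi)/f_n(\xi)$ is square integrable. Any shocks at other nodes are independent of $\xi$ and have finite second moments.*

(b) *Each $C_i$ is twice continuously differentiable, and $\nabla^2C_i\succeq\kappa_i\,\mathrm{diag}(b_g)_{g\in\mathcal G_i}$ for some $\kappa_i\ge0$.*

The objective in (1.1) is jointly convex in $(z,r)$. After subtraction of $\frac12\sum b_gz_g^2$, it is affine in $z$. Hence $\varphi$ is convex and $\varphi-\frac12\sum b_gz_g^2$ is concave. By Danskin's theorem, $\nabla\varphi=p$.

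We regard $\varphi$ as a function of $z_1,\dots,z_n$, averaged over any other shocks. Multiplying quantities at node $g$ by $\sqrt{b_g}$ and dividing prices by $\sqrt{b_g}$, we may assume that $b_g=1$ at these nodes. Then $\varphi\in\mathcal F_n$. This rescaling does not change $\kappa_i$ or the random variables

$$Y_i(q_i)=\sum_{g\in\mathcal G_i}(q_g-\hat q_g)S_g,$$

which have mean zero.

### 2.2 First order equilibrium conditions

For a function $\psi$ with Lipschitz gradient, put $\bar\psi(q)=\mathbb E\psi(\xi-q)$. Then

$$\vartheta_i=C_i+(q_i-\hat q_i)^T\nabla_i\bar\varphi.$$

Let $F=(\nabla_i\vartheta_i)_{i=1}^M$. A point $q\in Q$ is *$\delta$-stationary* if

$$F_i(q)^T(q_i'-q_i)\ge-\delta\quad\text{for all $i$ and all }q_i'\in Q_i, \tag{2.4}$$

and *stationary* if this holds with $\delta=0$. It is an *$\epsilon$-Nash equilibrium* if no firm can lower its objective by more than $\epsilon$.

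The next lemma uses score function differentiation [20]. The symmetry of third derivatives lets us attach to each firm only its own scores.

**Lemma 2.1** *Let $\varphi\in\mathcal F_n$ and let Assumption 2.1 hold. Then $F$ is continuously differentiable. With $H=\nabla^2\varphi(\xi-q)$, every $u\in\mathbb R^n$ satisfies*

$$(DF(q)u)_i=\nabla^2C_i\,u_i+\mathbb E[H_{ii}]u_i+\mathbb E\big[(1-Y_i)(Hu)_i\big]. \tag{2.5}$$

**Proof.** We have $\nabla^2\bar\varphi(q)=\mathbb EH=\int\nabla^2\varphi(z)f_n(z+q)\,dz$. The map $q\mapsto f_n(\cdot+q)$ is continuously differentiable into $L^1$, and $\nabla^2\varphi$ is bounded. So $\bar\varphi\in C^3$ and $\partial_g\nabla^2\bar\varphi=-\mathbb E[S_gH]$.

Now differentiate

$$F_i=\nabla C_i+\nabla_i\bar\varphi+\nabla^2_{ii}\bar\varphi\,(q_i-\hat q_i)$$

in the direction $u$. The term containing third derivatives is

$$\sum_{g\in\mathcal G_i}(q_g-\hat q_g)\big((\partial_g\nabla^2\bar\varphi)u\big)_i=-\mathbb E[Y_i(Hu)_i].$$

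The other terms give the rest of (2.5). ∎

## 3 Existence and uniqueness

**Theorem 3.1** *Let Assumption 2.1 hold, and suppose that*

$$\mathbb E\,(Y_i(q_i)-2)_+\le\kappa_i\quad\text{for all $i$ and all }q_i\in Q_i. \tag{3.6}$$

*Then each $\vartheta_i$ is convex in $q_i$. A Nash equilibrium exists, and every stationary point is a Nash equilibrium.*

**Proof.** Take $u$ supported on the coordinates of firm $i$. Since $0\le u_i^TH_{ii}u_i\le|u_i|^2$, formula (2.5) gives

$$u_i^T\nabla^2_{ii}\vartheta_i\,u_i\ge\kappa_i|u_i|^2+\mathbb E[(2-Y_i)u_i^TH_{ii}u_i]\ge\big(\kappa_i-\mathbb E(Y_i-2)_+\big)|u_i|^2\ge0 .$$

Stationary points are therefore Nash equilibria. They exist by Brouwer's theorem applied to $q\mapsto\Pi_Q(q-F(q))$, where $\Pi_Q$ is the projection onto $Q$. ∎

For uniqueness we verify Rosen's weighted monotonicity condition [19], with weights determined by the cost curvatures.

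**Theorem 3.2** *Let Assumption 2.1 hold with all $\kappa_i>0$, and suppose that*

$$\mathbb E\,Y_i(q_i)^2\le4\kappa_i(1+\kappa_i)\quad\text{for all $i$ and all }q_i\in Q_i. \tag{3.7}$$

*Put $\gamma_i=1+2\kappa_i$, $\gamma=\max_i\gamma_i$ and $k=\min_i\kappa_i/\gamma_i$. Then the map $(F_i/\gamma_i)_i$ is strongly monotone on $Q$ with modulus $k^2/(4M\gamma)$. There is exactly one stationary point, and it is the unique Nash equilibrium.*

**Proof.** Let $|u|=1$. Define a random vector $w$ and a number $\Delta\ge0$ by

$$w_i=\frac{1-Y_i}{\gamma_i}\,u_i,\qquad\Delta=\sum_i\frac{\mathbb E[u_i^TH_{ii}u_i]}{\gamma_i}.$$

Condition (3.7) says that $\mathbb E(1-Y_i)^2\le\gamma_i^2$, so $\mathbb E|w|^2\le1$. By (2.5),

$$B:=\sum_i\frac{u_i^T(DF(q)u)_i}{\gamma_i}\ \ge\ \sum_i\frac{\kappa_i|u_i|^2}{\gamma_i}+\Delta+\mathbb E[w^THu].$$

We bound the last term in two ways.

First, $H-\frac12\mathrm{Id}$ has norm at most $\frac12$. Thus $w^THu\ge\frac12w^Tu-\frac12|w|$, and

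$$B\ge\sum_i\frac{(\kappa_i+\frac12)|u_i|^2}{\gamma_i}+\Delta-\frac12\mathbb E|w|=\Delta+\frac{1-\mathbb E|w|}2\ge\Delta. \tag{3.8}$$

Second, $|Hu|^2\le u^THu\le M\sum_iu_i^TH_{ii}u_i$. Hence $\mathbb E|Hu|^2\le M\gamma\Delta$, and the Cauchy–Schwarz inequality gives $B\ge k-\sqrt{M\gamma\Delta}$.

If $\Delta\ge k^2/(4M\gamma)$, use the first bound. Otherwise the second gives $B\ge k/2\ge k^2/(4M\gamma)$. This proves strong monotonicity. Positive weights do not change the stationary points, so there is exactly one.

Finally, a centered random variable $Y$ satisfies

$$\mathbb E(Y-2)_+=\frac{\mathbb E|Y-2|-2}2\le\frac{\sqrt{4+\mathbb EY^2}-2}2\le\frac{\sqrt{1+\mathbb EY^2}-1}2 . \tag{3.9}$$

So (3.7) implies (3.6), and Theorem 3.1 completes the proof. ∎

On the class $\mathcal M$, conditions (3.6) and (3.7) read $\kappa\ge\kappa_E$ and $\kappa\ge\kappa_U$. The last inequality in (3.9) is strict when $\mathbb EY^2>0$, so $\kappa_E<\kappa_U$.

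**Remark 3.1** If $1+\mathbb EY_i^2\le(1-s)^2\gamma_i^2$ throughout $Q$ for some $s\in(0,1)$, then (3.8) gives the modulus $s/2$, independently of the number of firms. Both theorems use only that $\varphi\in\mathcal F_n$. They therefore hold for any nonempty compact convex set $\mathcal R$. They also hold for nonlinear inverse demands $p_g(q_g+r_g-\xi_g)$ with $-b_g\le p_g'\le0$.

**Corollary 3.1** *Let $\kappa\ge\kappa_U$. There is an algorithm which, given a market in $\mathcal M$, a number $\epsilon>0$ and access to samples from $f$, runs in time polynomial in the input size and $1/\epsilon$. With probability at least $2/3$, it returns an $\epsilon$-Nash equilibrium within distance $\epsilon$ of the Nash equilibrium.*

**Proof.** By Theorem 3.2, $F$ is strongly monotone with a modulus $\mu$ of order at least $1/n$. By (2.5), it is Lipschitz with constant $L=\kappa+1+\sqrt{1+\bar q^2I}$. Hence $q\mapsto\Pi_Q(q-\mu L^{-2}F(q))$ is a contraction with factor $\sqrt{1-\mu^2/L^2}$.

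Suppose that each evaluation of $F$ has error at most $e$. After $O(L^2\mu^{-2}\log(n/e))$ steps, the iterates lie within $O(e/\mu)$ of the equilibrium. The optimality condition for the last projection shows that the last iterate is $\mathrm{poly}(n)e$-stationary. By convexity it is a $\mathrm{poly}(n)e$-Nash equilibrium.

To evaluate $F_g(q)$, average independent copies of

$$\kappa q_g-p_g(z)+q_g\frac{p_g(z+he_g)-p_g(z)}h,\qquad z=\xi-q.$$

The bias is at most $\bar qh\sqrt I$, because $|\partial_g^3\bar\varphi|\le\sqrt I$. The variance is $O(n)$, because $p$ is 1-Lipschitz and the difference quotient lies in $[0,1]$. By Chebyshev's inequality and a union bound, polynomially many samples suffice for all steps. The Lipschitz bounds permit rounding to polynomially many bits. Each price vector then comes from a rational convex quadratic program, which can be solved in polynomial time [16]. ∎

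## 4 Sharpness of the thresholds

In this section $f,\kappa,\bar q$ are fixed and the shocks are i.i.d. Constants may depend on these data, but never on the instance being reduced.

### 4.1 Constructing markets

The *game of* a function $\Phi$ has strategy sets $[0,\bar q]$ and objectives

$$\vartheta_g(q)=\tfrac\kappa2q_g^2+q_g\,\partial_g\Phi(q).$$

A market in $\mathcal M$ is the game of $\bar\varphi$. Adding $c\sum_gz_g$ to $\varphi$ subtracts $c$ from every $F_g$. The function $\psi_\circ(z)=|z|^2/4$ has margin $1/2$, and the game of $\bar\psi_\circ$ has $DF=(\kappa+1)\mathrm{Id}$.

Let $\hat f$ be the characteristic function of $f$. Choose $\omega_0>0$ so that $|\hat f|\ge1/2$ on $[-\omega_0,\omega_0]$. Call a real function on $\mathbb R^k$ *slow* if it has the form

$$\Psi(q)=\int e^{-\mathrm i\omega^Tq}\,\pi(d\omega)$$

for a finite complex measure $\pi$ on $[-\omega_0,\omega_0]^k$. Such a function equals $\bar\chi$, where

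$$\chi(z)=\operatorname{Re}\int e^{\mathrm i\omega^Tz}\prod_g\hat f(\omega_g)^{-1}\,\pi(d\omega) \tag{4.10}$$

has bounded derivatives of all orders. Fix $\nu>0$ with $3\nu\le\omega_0$ and $\nu\bar q<\pi/2$.

We shall group firms into blocks $v$ of a fixed size $d$ and couple the blocks weakly by slow functions. The next proposition turns such a design into a network. Its proof is in the appendix.

**Proposition 4.1** *Fix positive integers $d,D$, a number $\tau\in(0,1/2)$, and a finite family $\mathcal S$ of slow functions of one or more blocks. There is $\eta_0>0$ with the following property.*

*Fix a finite set $\mathcal T\subset\mathcal F_d$ of functions with margin $\tau$, a finite set $\mathcal A\subset[-\eta_0,\eta_0]$, and $\epsilon>0$. Consider functions*

$$\Phi(q)=\sum_v\bar\psi_v(q_v)+\sum_\alpha\eta_\alpha\Psi_\alpha(q),\qquad\psi_v\in\mathcal T,\quad\eta_\alpha\in\mathcal A, \tag{4.11}$$

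*where each $\Psi_\alpha$ is a member of $\mathcal S$ applied to distinct blocks, and each block occurs in at most $D$ of the $\Psi_\alpha$. From the list of terms in (4.11), one can construct in polynomial time a market in $\mathcal M$ with one firm for each coordinate of $q$. Its objectives, and their first two derivatives in the firm's own variable, are within $\epsilon$ of those of the game of $\Phi$, uniformly on $Q$.*

### 4.2 Below the uniqueness threshold

**Theorem 4.1** *Let $\kappa<\kappa_U$. Then some market in $\mathcal M$ has at least two stationary points, and for some constant $\delta>0$ it is PPAD-hard to find a $\delta$-stationary point of a market in $\mathcal M$.*

*If also $\kappa\ge\kappa_E$, then some market in $\mathcal M$ has at least two Nash equilibria, and for some constant $\epsilon>0$ it is PPAD-hard to find an $\epsilon$-Nash equilibrium.*

We need two lemmas. The first gives a block that is unstable under a common shift of outputs, but stable under transfers between its firms.

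**Lemma 4.1** *Let $\kappa<\kappa_U$. There are $d\ge2$, $\mu\in(0,1]$, $t^*\in(0,\bar q)$, and a symmetric function $\psi\in\mathcal F_d$ with positive margin, such that the game of $\bar\psi$ has these properties.*

(i) *For all $q\in[0,\bar q]^d$ and all $u=e_g-e_h$, one has $u^TDF(q)u\ge\mu|u|^2$.*

(ii) *The function $m(t)=F_1(t\mathbf 1)$ satisfies $m'(0)>0$ and $m'(t^*)<0$.*

**Proof.** Choose $t^*\in(0,\bar q)$ with $\kappa<\frac12(\sqrt{1+t^{*2}I}-1)$. On $L^2(f)$, consider the quadratic form

$$\Lambda(k)=\mathbb E[k(\xi_1)]\;\mathbb E[k(\xi_1)(1-t^*S_1)].$$

For linearly independent vectors $a,b$, the minimum of $\langle a,k\rangle\langle b,k\rangle$ on the unit ball is $\frac12(\langle a,b\rangle-\|a\|\|b\|)$. So the minimum of $\Lambda$ there is $\frac12(1-\sqrt{1+t^{*2}I})<-\kappa$. By density, there are $k\in C_c^\infty(\mathbb R)$ and $\tau>0$ with

$$\mathbb Ek(\xi_1)^2<1-3\tau,\qquad\kappa+2\tau+\Lambda(k)<0.$$

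Let $K$ be the primitive of $k$ with $\mathbb EK(\xi_1)=0$. It is bounded. Choose $R$ so large that

$$\kappa+2\tau+\Lambda(k)\big(1-R^{-2}\mathbb EK(\xi_1)^2\big)<0. \tag{4.12}$$

Take a smooth $h$ such that $h''$ has compact support, takes values in $[0,1]$, and equals 1 on $[-R,R]$. Take a smooth $\zeta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1-3\tau]$ and to 0 on $[1-2\tau,\infty)$. Define

$$T(z)=\frac1{\sqrt d}\sum_{g=1}^dK(z_g+t^*),\qquad Z(z)=|\nabla T(z)|^2=\frac1d\sum_{g=1}^dk(z_g+t^*)^2,$$

$$\psi(z)=\frac\tau2|z|^2+h(T(z))\,\zeta(Z(z)).$$

As $d\to\infty$, the following bounds hold uniformly in $z$:

- $h(T)=O(\sqrt d)$, while $h'(T)$ and $|\nabla T|$ are $O(1)$;
- $\|\nabla^2T\|$ and $|\nabla Z|$ are $O(d^{-1/2})$;
- $\|\nabla^2Z\|=O(d^{-1})$.

Therefore, in operator norm,

$$\nabla^2\psi=\tau\,\mathrm{Id}+\zeta(Z)h''(T)\,\nabla T(\nabla T)^T+O(d^{-1/2}). \tag{4.13}$$

The middle term is positive semidefinite with norm at most $1-2\tau$. So $\psi$ has margin $\tau/2$ for large $d$.

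The entries of the middle term are $O(1/d)$. For $u$ supported on two coordinates, (2.5) therefore gives

$$u^TDF(q)u=\big(\kappa+2\tau+O(d^{-1/2})\big)|u|^2.$$

This proves (i).

For (ii), take $u=d^{-1/2}\mathbf 1$. By symmetry, $m'(t)=u^TDF(t\mathbf 1)u$. At $t=0$ all $Y_g$ vanish, so (2.5) and the margin give $m'(0)>0$. At $t=t^*$, formulas (2.5) and (4.13) give

$$m'(t^*)=\kappa+2\tau+\mathbb E\Big[\zeta(Z)h''(T)\Big(\frac1d\sum_gk(\xi_g)\Big)\Big(\frac1d\sum_gk(\xi_g)(1-t^*S_g)\Big)\Big]+o(1),$$

where $T$ and $Z$ are evaluated at $\xi-t^*\mathbf 1$.

The two averages converge in $L^2$, so their product converges in $L^1$ to $\Lambda(k)<0$. Also $\zeta(Z)=1$ with probability tending to one. By Chebyshev's inequality, $h''(T)=1$ with probability at least $1-R^{-2}\mathbb EK(\xi_1)^2$. Now (4.12) gives $m'(t^*)<0$ for large $d$. ∎

All prices derive from one function, so it is not obvious that a block can influence another without being influenced in return. The second lemma achieves this exactly. Put

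$$\mathcal L_g\Psi=\partial_g(q_g\partial_g\Psi),\qquad A(t)=1-\cos\nu t.$$

Thus $\mathcal L_g\Psi$ is the contribution of $\Psi$ to $F_g$.

**Lemma 4.2** *For $d\ge2$, there are symmetric slow functions $\Psi_0,\Psi_1$ on $\mathbb R^d$ such that, for all $t$ and $g$,*

$$\Psi_0(t\mathbf 1)=A(t),\qquad\mathcal L_g\Psi_0(t\mathbf 1)=0,\qquad\mathcal L_g\Psi_1(t\mathbf 1)=1 .$$

**Proof.** Let $t$ be the mean of the coordinates of $q$, and put

$$V(q)=\frac1{(d-1)\nu^2}\sum_{g<h}\big(1-\cos\nu(q_g-q_h)\big).$$

On the diagonal, $V=0$, $\nabla V=0$ and $\partial_g^2V=1$. Hence $\Psi_j=A_j(t)+B_j(t)V(q)$ satisfies there

$$\mathcal L_g\Psi_j=A_j'/d+t\,(A_j''/d^2+B_j).$$

Take

$$A_0=A,\qquad A_1(t)=\frac d\nu\sin\nu t,\qquad B_j(t)=\frac{j-A_j'(t)/d}t-\frac{A_j''(t)}{d^2}.$$

The required identities follow. The formulas

$$\frac{\sin\nu t}t=\int_0^\nu\cos st\,ds,\qquad\frac{1-\cos\nu t}t=\int_0^\nu\sin st\,ds$$

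show that $B_j$ extends smoothly to $t=0$. They also show that $\Psi_j$ is slow, with frequencies at most $2\nu$ in each coordinate. ∎

We reduce from PURE-CIRCUIT. An instance is a set of nodes, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to the following rules.

- A NOT gate negates an input in $\{0,1\}$.
- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. Both outputs equal the input if the input lies in $\{0,1\}$.

Finding a solution is PPAD-complete, even when every node is an input of exactly one gate [7, Corollary 2.3].

**Proof of Theorem 4.1.** Let $\psi,m,\mu$ be as in Lemma 4.1.

*Step 1: multiplicity.* The maximum of $m$ on $[0,t^*]$ exceeds both endpoint values. By Sard's theorem, some regular value is taken at two points of $(0,t^*)$. Adding a linear function to $\psi$, we make that value zero.

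At the two corresponding diagonal points, $DF$ commutes with permutations. It has the eigenvalue $m'(t)\ne0$ on $\mathbf 1$ and a positive eigenvalue on $\mathbf 1^\perp$. These points are nondegenerate interior zeros of $F$. By degree theory, they persist under small uniform continuous perturbations. Proposition 4.1 gives a market with two stationary points.

*Step 2: an amplifier.* For $\lambda\in[0,1]$, put $\psi_\lambda=\lambda\psi+(1-\lambda)\psi_\circ$. These functions have a common positive margin and all satisfy Lemma 4.1(i).

Take $\eta_0$ from Proposition 4.1 for that margin, for $D=3$, and for the slow function $\Psi_0(q_u)\Psi_1(q_v)$. Decrease $\eta_0$ so that Lemma 4.1(i) holds within each block of any coupled game (4.11), with $\mu/2$ in place of $\mu$. This choice does not depend on $\lambda$.

The diagonal function $m_\lambda$ of $\psi_\lambda$ satisfies

$$m_\lambda'=\lambda m'+(1-\lambda)(\kappa+1).$$

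There is $\lambda_0\in(0,1)$ for which the minimum of $m_{\lambda_0}'$ on $[0,\bar q]$ is zero. It is attained at a positive point, where $A'>0$. By continuity we can fix $\lambda<\lambda_0$ and $t^0\in(0,\bar q)$ such that

$$m_\lambda'>0\ \text{ on }[0,\bar q],\qquad m_\lambda'(t^0)<\eta_0A'(t^0).$$

Let $\sigma:\mathbb R\to[0,\bar q]$ be the inverse of $m_\lambda$, extended continuously by constants. Put $P=A\circ\sigma$, $c^0=m_\lambda(t^0)$ and $x^0=P(c^0)$. The map

$$G(x)=P\big(c^0+\eta_0(x-x^0)\big)$$

is continuous, nondecreasing and bounded, with $G(x^0)=x^0$ and $G'(x^0)>1$.

Let $x^-<x^0<x^+$ be the nearest fixed points on the two sides of $x^0$. Then $G$ preserves $[x^-,x^+]$. Its iterates converge to $x^-$ on $[x^-,x^0)$ and to $x^+$ on $(x^0,x^+]$, uniformly away from $x^0$.

*Step 3: networks of amplifiers.* Take a directed graph of blocks with no loops and total degree at most three. Let

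$$\Phi(q)=\sum_v\Big[\bar\psi_\lambda(q_v)-c_v\sum_{g\in v}q_g\Big]-\sum_{u\to v}\eta_{uv}\Psi_0(q_u)\Psi_1(q_v),$$

where $|\eta_{uv}|\le\eta_0$ and all coefficients come from a fixed finite set. Up to an additive constant, this has the form (4.11).

Let $q$ be $\delta$-stationary in the game of $\Phi$. Let $t_v$ be the mean of block $v$, and put $x_v=A(t_v)$ and $\iota_v=c_v+\sum_{u\to v}\eta_{uv}x_u$. We claim that

$$x_v=P(\iota_v)+O(\delta^{1/4}). \tag{4.14}$$

For $g,h$ in one block, (2.4) gives $(F_g-F_h)(q_g-q_h)\le2\delta$. Let $q'$ be $q$ with these two coordinates exchanged. Symmetry and the choice of $\eta_0$ give

$$2(F_g(q)-F_h(q))(q_g-q_h)=(F(q)-F(q'))^T(q-q')\ge\mu(q_g-q_h)^2 .$$

So each block is within $O(\sqrt\delta)$ of its diagonal.

Each $F_g$ depends on boundedly many coordinates, with a bounded Lipschitz constant. Lemma 4.2 therefore yields

$$F_g(q)=m_\lambda(t_v)-\iota_v+O(\sqrt\delta)\qquad(g\in v).$$

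Average (2.4) over the block, using the test point $\sigma(\iota_v)$. This gives

$$(m_\lambda(t_v)-\iota_v)(t_v-\sigma(\iota_v))\le O(\sqrt\delta).$$

By the definition of $\sigma$,

$$(m_\lambda(\sigma(\iota_v))-\iota_v)(t_v-\sigma(\iota_v))\ge0.$$

Subtracting and using $\min m_\lambda'>0$ gives $|t_v-\sigma(\iota_v)|=O(\delta^{1/4})$. This proves (4.14).

*Step 4: gates.* Normalize the signals by $y_v=(x_v-x^-)/(x^+-x^-)$. Let $\ell$ be a fixed affine function of at most two signals. It is bounded, because each $x_v$ lies in $[0,A(\bar q)]$.

A *comparator* for $\ell$ is a chain of blocks. The first has input $c^0+s\ell$. Here $s>0$ is so small that the edge coefficients are at most $\eta_0$ in absolute value and $P(c^0+s\ell)$ always lies in $[x^-,x^+]$. The first block is followed by $J\ge1$ blocks, each applying $G$ to its predecessor.

If $|\ell|\ge0.1$, then $P(c^0+s\ell)-x^0$ has the sign of $\ell$ and is bounded away from zero. Choose $J$ large and then $\delta$ small. By Step 2 and (4.14), the last signal $y$ of the chain satisfies

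$$-0.05\le y\le1.05,\qquad\ell\ge0.1\Rightarrow y\ge0.95,\qquad\ell\le-0.1\Rightarrow y\le0.05 .$$

Represent each circuit node by the last block of a comparator, chosen as follows.

| Gate | Function $\ell$ |
|---|---|
| NOT | $\frac12-y_u$ |
| NOR | $\frac12-y_u-y_{u'}$ |
| PURIFY, first output | $y_u-0.3$ |
| PURIFY, second output | $y_u-0.7$ |

The graph of blocks has linear size and total degree at most three, and it uses a fixed finite set of coefficients.

To decode, compute each $y_v$ to within $0.01$. Read 0 if the result is at most $0.1$, read 1 if it is at least $0.9$, and read $\bot$ otherwise. The comparator bounds give all the rules for inputs in $\{0,1\}$, including the NOR rule when only one input is 1. For PURIFY with arbitrary input, the first output is 1 if $y_u\ge\frac12$, and the second is 0 otherwise.

So every $\delta$-stationary point solves the circuit. Proposition 4.1 provides a market in $\mathcal M$ whose $\delta/2$-stationary points are $\delta$-stationary in the game of $\Phi$. This proves the first part of the theorem.

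*Step 5: Nash equilibria.* If $\kappa\ge\kappa_E$, the points of Step 1 are Nash equilibria by Theorem 3.1. By (2.5), $|\partial_g^2\vartheta_g|\le\kappa+2+\bar q\sqrt I$ throughout $\mathcal M$. Testing the deviation $q_g+\sqrt\epsilon\,(q_g'-q_g)$ shows that an $\epsilon$-Nash equilibrium is $O(\sqrt\epsilon)$-stationary. The second part follows. ∎

### 4.3 Below the existence threshold

**Theorem 4.2** *Let $\kappa<\kappa_E$. For some constant $\epsilon>0$, it is NP-hard to distinguish markets in $\mathcal M$ that have a Nash equilibrium from those that have no $\epsilon$-Nash equilibrium. Markets of both kinds exist.*

Here the blocks are single firms with two optimal outputs.

**Lemma 4.3** *Let $\kappa<\kappa_E$. There is $\psi\in\mathcal F_1$ with positive margin such that $W(t)=\frac\kappa2t^2+t\bar\psi'(t)$ has exactly two minimizers $t_0<t_1$ on $[0,\bar q]$, and $t_0>0$. At each of them, either $W''(t_j)>0$, or $t_j=\bar q$ and $W'(t_j)<0$.*

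**Proof.** Choose $\psi_*\in\mathcal F_1$ whose second derivative is the indicator of $\{z:\bar qS(z+\bar q)>2\}$. Let $W_\lambda$ be the objective associated with $\lambda\psi_*+(1-\lambda)\psi_\circ$. By (2.5),

$$W_\lambda''=\lambda W_1''+(1-\lambda)(\kappa+1),\qquad W_1''(0)\ge0,\qquad W_1''(\bar q)=\kappa-\kappa_E<0 .$$

Let $\lambda_0\in(0,1)$ satisfy $\min W_{\lambda_0}''=0$. Since $W_{\lambda_0}''(0)>0$, the inequality

$$\int_0^1(1-s)W_\lambda''(st)\,ds>0\quad\text{for all }t\in[0,\bar q]$$

holds at $\lambda_0$. By compactness it also holds at some $\lambda\in(\lambda_0,1)$, which we fix. Then $W_\lambda$ lies strictly above its tangent at 0 on $(0,\bar q]$.

Since $W_\lambda$ is not convex, some line supports it from below at two points $t_0<t_1$. This line does not touch the graph at 0. If it did, its slope would be at most $W_\lambda'(0)$, and it could touch nowhere else. Adding a linear function to $\lambda\psi_*+(1-\lambda)\psi_\circ$ makes the line horizontal.

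Finally, put

$$U(t)=(1-\cos\nu(t-t_0))(1-\cos\nu(t-t_1)).$$

A primitive of $U$ is a linear function plus a slow function. By (4.10), we can add a small positive multiple of $tU(t)$ to the objective while keeping a positive margin. This term is positive on $(0,\bar q]\setminus\{t_0,t_1\}$. At $t_0$ and $t_1$ it vanishes with its first derivative, and its second derivative is positive. The resulting $W$ has the stated properties. ∎

**Proof of Theorem 4.2.** Satisfiability is NP-complete for formulas with three variables per clause and at most four occurrences of each variable [23]. We encode a formula by a game with actions $s_g\in\{0,1\}$ and costs $U_g(s)$, using a matching pennies device of the kind familiar from [10].

- Each variable has two players, who pay 1 if their actions differ and 0 otherwise. The first player's action is the truth value.
- Each clause has two players. If the clause is satisfied, each pays its own action. Otherwise one pays 1 exactly when their actions agree, and the other pays 1 exactly when they differ.

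If the formula is satisfiable, there is a profile at which every unilateral deviation raises the deviator's cost by 1. If it is not, then at every profile some player can lower its cost by 1.

Each $U_g$ depends on at most five actions. Identify action $j$ with the output $t_j$ of Lemma 4.3. Tensor product cubic Hermite interpolation in the variables $\sin\nu q_h$ gives a slow function $\Psi^g$ of the corresponding outputs such that, at every corner $q_h=t_{s_h}$,

$$q_g\,\partial_g\Psi^g=U_g(s),\qquad\partial_h\Psi^g=0\quad(h\ne g).$$

Here we use $t_0>0$. Only finitely many different functions are needed, and each player occurs in at most ten of them.

The game of $\sum_g\bar\psi(q_g)+\eta\sum_g\Psi^g$ has objectives $W(q_g)+\eta V_g(q)$, where $V_g=U_g$ at the corners. The $V_g$ depend on boundedly many variables and are uniformly bounded in $C^2$. Subtract a constant so that $\min W=0$.

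Choose disjoint closed intervals $J_0,J_1$ that are neighborhoods of $t_0,t_1$ in $[0,\bar q]$. Make them so short that:

- $|V_g(q)-U_g(s)|\le1/8$ whenever $q_h\in J_{s_h}$ for all $h$;
- on each $J_j$, either $W''>0$ throughout or $W'<0$ throughout.

Outside these intervals, $W\ge w$ for some $w>0$. Choose $\eta\in(0,\eta_0]$ with $\eta\sup|V_g|\le w/4$, and then $\epsilon<\min(\eta,w)/8$. Apply Proposition 4.1. If $\eta$ and $\epsilon$ are small enough, each objective of the resulting market is strictly convex or strictly decreasing on each $J_j$, as a function of the firm's own output.

Suppose that the market has an $\epsilon$-Nash equilibrium $q$. Then $q$ is a $3\epsilon$-Nash equilibrium for the objectives $W+\eta V_g$. Every $q_g$ lies in $J_0\cup J_1$, since otherwise moving to $t_0$ would gain at least $w/2>3\epsilon$. So $q$ determines a binary profile. If the formula were unsatisfiable, some firm would gain at least $3\eta/4>3\epsilon$ by moving to the other $t_j$. Hence the formula is satisfiable.

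Conversely, suppose that the formula is satisfiable, and let $s$ be a profile at which every deviation costs 1. Restrict firm $g$ to $J_{s_g}$. Best responses are then unique and continuous, so the restricted market has an equilibrium $q$ by Brouwer's theorem. Comparison with $t_{s_g}$ shows that the objective of firm $g$ at $q$ is at most

$$\min\{\eta(U_g(s)+\tfrac18),\,w/4\}+\epsilon .$$

A deviation to the other interval gives at least $\eta(U_g(s)+\frac78)-\epsilon$. A deviation outside both intervals gives at least $3w/4-\epsilon$. Neither is profitable, so $q$ is an exact Nash equilibrium of the unrestricted market. ∎

**Remark 4.1** Theorems 4.1 and 4.2 concern the worst case over networks. A particular network may be well behaved below either threshold. The constructed networks are meshed and have parameters of very different magnitudes. We make no hardness claim for radial networks.

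## 5 Applications

### 5.1 Sample average approximation

Let $v_i(q,\xi)$ be the scenario objective in (1.2). Following [25], a point $q$ is *weak Nash-C-stationary* if

$$0\in\mathbb E[\partial_{q_i}v_i(q,\xi)]+\mathcal N_{Q_i}(q_i)\quad\text{for all }i,$$

where $\partial$ is the Clarke generalized gradient and $\mathcal N$ is the normal cone.

**Corollary 5.1** *Under Assumption 2.1 and (3.6), the weak Nash-C-stationary points of (1.2) are exactly its Nash equilibria. This conclusion holds for every market in $\mathcal M$ if and only if $\kappa\ge\kappa_E$.*

**Proof.** The prices in (1.1) are piecewise affine in $z$, with finitely many polyhedral pieces. Since $\xi$ has a density, for each fixed $q$ the function $v_i(\cdot,\xi)$ is almost surely smooth near $q$. The expected Clarke gradient is therefore $\{F_i(q)\}$, and Theorem 3.1 applies. If $\kappa<\kappa_E$, Theorem 4.2 gives a market without a Nash equilibrium. That market still has a stationary point, by Brouwer's theorem. ∎

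Thus, whenever (3.6) holds and the convergence theorems of [25] apply, the limits that they identify are global Nash equilibria. The sampled games need not be convex.

### 5.2 Two families of shocks

**Example 5.1** For normal shocks with standard deviation $\sigma$, put $\rho=\bar q/\sigma$, and let $Z$ be standard normal. Then

$$\kappa_E=\mathbb E(\rho Z-2)_+,\qquad\kappa_U=\tfrac12\big(\sqrt{1+\rho^2}-1\big).$$

For $\kappa=1$, the regimes are as follows, with thresholds rounded to two decimals.

| $\sigma/\bar q$ | Equilibria on arbitrary networks | Computation |
|---|---|---|
| above 0.35 | exactly one | polynomial time |
| 0.22 to 0.35 | at least one | PPAD-hard |
| below 0.22 | possibly none | existence is NP-hard |

With forward contracts, the guarantees of Section 3 hold with $\bar q$ replaced by the largest unhedged position $|q_g-\hat q_g|$.

**Example 5.2** For the Laplace density $f(x)=e^{-|x|/s}/(2s)$, one has $\kappa_E=\frac12(\bar q/s-2)_+$. When $\kappa=0$, every market in $\mathcal M$ therefore has an equilibrium if and only if $\bar q\le2s$. Since $\kappa_U>0$, finding an approximate equilibrium remains PPAD-hard for every fixed $s\ge\bar q/2$. For normal shocks and $\kappa=0$, existence itself is NP-hard at every fixed noise level.

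## Appendix

**Proof of Proposition 4.1.**

*Step 1: a weighted sum of fixed functions.* Decrease $\tau$ to a positive rational number. Write

$$\psi_v=(1-2\tau)\tilde\psi_v+2\tau\psi_\circ,\qquad\tilde\psi_v\in\mathcal F_d.$$

Let $\chi_\alpha$ correspond to $\Psi_\alpha$ through (4.10). Choose $\eta_0$ so that $\psi_\circ+(D\eta/2\tau)\chi_\alpha$ is convex with 1-Lipschitz gradient whenever $|\eta|\le\eta_0$. This choice depends only on $\tau$, $D$ and $\mathcal S$.

Give $\tilde\psi_v$ the weight $1-2\tau$. Give each function $\psi_\circ+(D\eta_\alpha/2\tau)\chi_\alpha$ the weight $2\tau/D$. Assign any unused weight in a block to $\psi_\circ$. Then $\Phi=\bar\varphi$, where

$$\varphi(z)=\sum_j\lambda_j\phi_j(z_{N_j}),\qquad\sum_{j:\,g\in N_j}\lambda_j=1\ \text{ for every }g.$$

The $\lambda_j$ are nonnegative rationals, and the $\phi_j\in\mathcal F_{|N_j|}$ come from a fixed finite list. In particular, $\varphi\in\mathcal F_n$.

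*Step 2: it suffices to approximate expected prices.* For every $\varphi\in\mathcal F_n$, formula (2.5) gives

$$\partial_g^2\vartheta_g(q)=\kappa+\int\partial_g^2\varphi(z)\,(2f+q_gf')(z_g+q_g)\prod_{h\ne g}f(z_h+q_h)\,dz .$$

As a function of $q_g$, this has a bound and a modulus of continuity that depend only on $f,\kappa,\bar q$. By the Arzelà–Ascoli theorem, any sequence of differences of such objectives that tends to zero uniformly on $[0,\bar q]$ also tends to zero in $C^2$. It is therefore enough to approximate each expected price uniformly on $Q$, to a sufficiently small constant accuracy.

*Step 3: a quadratic program.* Every $\phi\in\mathcal F_k$ has the form

$$\phi(z)=\inf_y\{\tfrac12|z-y|^2+\phi_0(y)\}$$

for a closed proper convex function $\phi_0$ [17]. Take convex hulls of finitely many points from a dense subset of the epigraph of $\phi_0$, and round their vertices. This shows that $\phi$ is a pointwise limit of functions

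$$\min_{(y,s)\in E}\{\tfrac12|z-y|^2+s\},\qquad E\text{ a rational polytope}.$$

These functions lie in $\mathcal F_k$. Their gradients converge [18, Theorem 25.7] and are bounded by a constant plus $|z|$. So their expected gradients converge uniformly on $[0,\bar q]^k$.

Fix one sufficiently accurate polytope for each function in the finite list, and replace every $\phi_j$ by its approximation. The weights at each coordinate sum to one, so the errors do not accumulate.

As in the construction of the proximal average [2], introduce $r_g=\sum_{j:\,g\in N_j}\lambda_jy_{jg}$ and $e_{jg}=y_{jg}-r_g$. Then

$$\sum_j\lambda_j\big(\tfrac12|z_{N_j}-y_j|^2+s_j\big)=\tfrac12|z-r|^2+\sum_{j,g}\tfrac{\lambda_j}2e_{jg}^2+\sum_j\lambda_js_j .$$

Rename all variables as $r_1,\dots,r_m$. We obtain

$$\varphi(z)=\min_{r\in E}\Big\{\tfrac12\sum_{g\le n}(z_g-r_g)^2+\sum_{n<g\le m}\big(\tfrac{b_g}2r_g^2-a_gr_g\big)\Big\},$$

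where $b_g\ge0$ and $E\subset\mathbb R^m$ is a nonempty polytope given by a rational system of polynomial size.

*Step 4: a network for the polytope.* For this step only, allow zero line limits, zero slopes, and nodes whose import is fixed. Call a node *free* if $a_g=b_g=0$.

Create a free hub $0$ with $\theta_0=0$. Create nodes $1,\dots,m$ with the objective terms above, and a node $m+1$ with fixed import 1. Join each $g\in\{1,\dots,m+1\}$ to the hub by a line of unit susceptance. Join it also to a free twin $g'$ by a line of unit susceptance and limit zero. Then

$$\theta_{g'}=\theta_g=-r_g.$$

Put $0'=0$.

Since $E$ is bounded, each nontrivial defining inequality can be paired with a redundant opposite inequality. Using $r_{m+1}=1$, we may thus describe $E$ by constraints

$$\Big|\sum_{g=1}^{m+1}c_gr_g\Big|\le1,\qquad c\ne0.$$

For each such constraint, put $c_0=-\sum_{g\ge1}c_g$, and let $\beta$ be the sum of the positive numbers among $c_0,\dots,c_{m+1}$. Add two nodes $u,v$ with fixed import zero. Join $g'$ to $u$ if $c_g>0$ and to $v$ if $c_g<0$, with susceptance $|c_g|$. Join $u$ to $v$ with susceptance $\beta$ and limit $1/3$.

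Let $x$ be the flow from $u$ to $v$. Kirchhoff's laws give

$$\beta\theta_u=\sum_{c_g>0}c_g\theta_g-x,\qquad\beta\theta_v=\sum_{c_g<0}|c_g|\theta_g+x,\qquad x=\beta(\theta_u-\theta_v).$$

Hence $x=-\frac13\sum_{g=1}^{m+1}c_gr_g$, and this line imposes exactly the desired constraint.

Give all remaining lines limits so large that they never bind for $r\in E$. Polynomially many bits suffice. The free nodes absorb the remaining power at no cost, so the dispatch value of this network is $\varphi$.

*Step 5: removing the degenerate features.* Let $0<\delta<1$. Increase every line limit by $\delta$. Replace each fixed import $r_g=\ell$ by the objective term $(r_g-\ell)^2/(2\delta)$; up to a constant, this is an affine demand. Increase the slopes at all other nodes without generators by $\delta$. The result is a market in $\mathcal M$. Let $\varphi_\delta$ be its dispatch value, with these constants included.

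Write $R$ for computable bounds of size $2^{\mathrm{poly}}$ that do not depend on $\delta$ and may change from line to line. In both networks, all feasible angles are bounded by $R$. On that range, the old objective minus $\frac12|z|^2$ is bounded by $R(1+|z|)$, and is Lipschitz in $\theta$ with a constant of the same form.

The old optimal solution remains feasible, so $\varphi_\delta\le\varphi+R\delta$. It follows that the penalty terms at the new optimum are at most $R(1+|z|)$. The new optimum therefore violates the old constraints by at most $R\sqrt{\delta(1+|z|)}$.

Hoffman's theorem [13] bounds the distance to a nonempty polyhedron by a constant times the constraint violation. For rational data, this constant is at most $2^{\mathrm{poly}}$, by Cramer's rule. Moving the new optimum to a nearest old feasible point gives

$$|\varphi_\delta(z)-\varphi(z)|\le R\sqrt\delta\,(1+|z|)^2 .$$

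Both functions belong to $\mathcal F_n$. Difference quotients with step $\delta^{1/4}$ therefore yield

$$|\partial_g\varphi_\delta(z)-\partial_g\varphi(z)|\le R\,\delta^{1/4}(1+|z|)^2 .$$

Finally, $\mathbb E(1+|\xi-q|)^2=O(n)$ uniformly on $Q$. A value $\delta=2^{-\mathrm{poly}}$ makes all expected prices as accurate as Step 2 requires. The whole construction takes polynomial time. ∎
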